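# Sharp Mean Selection Below the Second Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

The best average of $n$ selected examples is within $\sigma/\sqrt n$ of the mean of a Euclidean dataset with standard deviation $\sigma$. For pairs, the sharp constant is known in every dimension. How far can $\sigma$ be lowered to the $L^q$ deviation from the mean, with $q<2$?

For pairs in $\mathbb R^d$ and $1\le q\le2$, we show that the sharp constant is

$$\max\left\{\left(\frac4{3+3^q}\right)^{1/q},\ \sqrt{\frac{d-1}{2d}}\right\}.$$

For $d\ge9$, the mean absolute deviation therefore replaces $\sigma$ at no cost. For $q<1$, the constant jumps to one.

Large budgets behave differently. The least exponent at which the dimension-free constant $1/\sqrt n$ survives is $2-(2.485\ldots+o(1))/\sqrt n$. The lower bound comes from one heavy atom facing a simplex, and it is matched by an entropy refinement of Maurey's inequality. We also find the exact constant for $q=1$ in all dimensions and budgets, and for $1\le q\le3/2$ in all dimensions when $n\ge20$.

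## 1 Introduction

In data selection for mean regression, a teacher picks $n$ points of a dataset, with repetition, and the learner returns their average (Hanneke et al., 2025a,b). Existing guarantees measure the error against the variance or the radius. A few remote points can inflate both quantities, although the teacher need not select those points. We ask how much of the second moment the guarantees require.

Let $D\subset\mathbb R^d$ be a nonconstant finite multiset with mean $\mu_D$. For $q>0$, define

$$M_q(D)=\Big(\frac1{|D|}\sum_{z\in D}\|z-\mu_D\|^q\Big)^{1/q},\qquad
C_q(d,n)=\sup_D\ \min_{x_1,\dots,x_n\in D}\frac{\|\frac1n\sum_jx_j-\mu_D\|}{M_q(D)}.$$

Put $C_q(\infty,n)=\sup_dC_q(d,n)$. These constants are nonincreasing in $q$. The worst-case squared-loss ratio of Hanneke et al. is $1+C_2(d,n)^2$.

Maurey's sampling argument and regular simplices give $C_2(\infty,n)=n^{-1/2}$. For pairs, Dewasurendra (2026) proved

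$$C_2(d,2)^2=\max\left\{\frac13,\frac{d-1}{2d}\right\}.\tag{1}$$

Our first result determines how far the exponent in (1) can be lowered. Write

$$r_q(n)=\left(\frac{2n}{2n-1+(2n-1)^q}\right)^{1/q}.$$

**Theorem 1** (Exact pair constant). *For $d\ge1$ and $1\le q\le2$,*

$$C_q(d,2)=\max\left\{r_q(2),\sqrt{\frac{d-1}{2d}}\right\}.$$

*For $0<q<1$, one has $C_q(d,n)=1$ for all $d$ and $n$.*

The least $q$ with $C_q(d,2)=C_2(d,2)$ is therefore as follows, with the middle entries rounded.

| $d$ | $\le3$ | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| least $q$ | 2 | 1.58 | 1.36 | 1.22 | 1.13 | 1.05 | 1 |

For larger budgets and low moments, the dimension drops out.

**Theorem 2** (Dimension-free exact constants). *Suppose that $q=1$ and $n\ge3$, or that $1\le q\le3/2$ and $n\ge20$. Then*

$$C_q(d,n)=r_q(n)\qquad\text{for every }d\ge1.$$

*In contrast, for each fixed $q$ with $\log_412<q\le2$, one has $C_q(\infty,n)>r_q(n)$ for all large $n$.*

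Here $\log_412=1.792\ldots$. Our last result locates the exponent at which Maurey's constant fails. Let

$$q_n=\inf\{q>0:C_q(\infty,n)\le n^{-1/2}\},\qquad
\kappa=\max_{y>0}\frac{\log(1+y^2)}y=0.8047\ldots,$$

with natural logarithms. Theorem 1 gives $q_2=1$.

**Theorem 3** (Critical moment). *As $n\to\infty$,*

$$q_n=2-\frac2{\kappa\sqrt n}+O\!\left(\frac{\log n}n\right).$$

*For every $n\ge2$, one has $C_q(\infty,n)=n^{-1/2}$ whenever*

$$\frac2q-1\le\frac1{\kappa\sqrt n+7\log n+22}.\tag{2}$$

Sections 3, 4 and 5 prove the three upper bounds. Section 6 gives the examples.

## 2 Normalization and Atomic Reduction

By continuity in the masses, we may replace datasets by finitely supported distributions. Throughout, $X$ is a finitely supported Euclidean random vector with $\mathbb EX=0$. Set

$$R=\|X\|,\qquad \|X\|_q=(\mathbb ER^q)^{1/q},\qquad
\delta_n(X)=\min_{x_1,\dots,x_n\in\operatorname{supp}X}\|x_1+\dots+x_n\|.$$

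Call $X$ *admissible* if $\delta_n(X)\ge n$. Repeating one atom shows that then $R\ge1$. By scaling, $1/C_q(d,n)$ is the infimum of $\|X\|_q$ over admissible $X$ in $\mathbb R^d$.

The usual Carathéodory reduction applies to every moment.

**Lemma 4** (Moment-minimizing reduction). *There is a centered $X'$, supported on an affinely independent subset of $\operatorname{supp}X$, with $\|X'\|_q\le\|X\|_q$.*

*Proof.* Moving the masses along an affine dependence preserves their sum and the mean. Move in a direction that does not increase $\mathbb ER^q$ until a mass vanishes, and repeat. □

For $n\ge2$ and $1\le q\le2$, put $N=n-1$, $A=2n-1$, and

$$\varphi(R)=\frac{2n(R^q-1)}{A^q-1},\qquad \psi(R)=\frac{R^2-1}{2N},\qquad k(R)=\frac{\varphi(R)}{\psi(R)}\quad(R>1).$$

The inequality $\|X\|_q\ge1/r_q(n)$ is equivalent to $\mathbb E\varphi(R)\ge1$. Concavity of $b\mapsto b^{q/2}$ makes $k$ nonincreasing, and $k(A)=1$. Also, $(R^q-1)/(R+1)$ is increasing. Hence

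$$\varphi(R)\ge\psi(R)\quad(1\le R\le A),\qquad \varphi(R)\ge R+1\quad(R\ge A).\tag{3}$$

## 3 Extremal Configurations for Pairs

Let $n=2$. By Lemma 4, the following statement gives the upper bound in Theorem 1 for $1\le q\le2$.

**Theorem 5** (Atomic moment bound). *Let $1\le q\le2$ and $m\ge2$. If $X$ has at most $m$ atoms and $\delta_2(X)\ge2$, then*

$$\mathbb ER^q\ge\min\left\{\frac{3+3^q}4,\ \left(\frac{2(m-1)}{m-2}\right)^{q/2}\right\},\tag{4}$$

*where the second entry is infinite for $m=2$.*

For fixed $X$, both sides are continuous in $q$. We may therefore assume $1<q<2$.

### 3.1 Rigidity of a minimizer

Among admissible distributions on at most $m$ points of $\mathbb R^m$, the minimum of $\mathbb ER^q$ is attained. To see this, take a minimizing sequence with convergent masses. Atoms with positive limiting mass stay bounded. An atom $x$ whose mass $p$ tends to zero has a vanishing effect on the mean, since $p\|x\|=p^{1-1/q}(p\|x\|^q)^{1/q}$. Discarding such atoms in a subsequential limit gives a minimizer.

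Choose a minimizer with the fewest atoms. The right side of (4) is nonincreasing in $m$, so we may assume that it has exactly $m$ atoms $x_i$, with masses $p_i>0$. They are affinely independent by Lemma 4.

Suppose first that $\|x_j\|=1$ for some $j$. Then $\|X+x_j\|\ge2$ and (3) give

$$1-\langle X,x_j\rangle\le\min\{\psi(R),R+1\}\le\varphi(R).$$

Taking expectations proves (4). From now on, assume $\|x_i\|>1$ for all $i$.

We claim that

$$\|x_i+x_j\|=2\qquad\text{for all }i\ne j.\tag{5}$$

Suppose the pair $\{1,2\}$ has slack. Symmetric matrices $H$ with $Hp=0$ form a space of dimension $\binom m2$. Some nonzero $H$ in this space therefore satisfies $H_{ii}+2H_{ij}+H_{jj}=0$ for all other distinct pairs. Its diagonal is nonzero: otherwise only $H_{12}=H_{21}$ could be nonzero, contradicting $Hp=0$.

The Gram matrix $G$ of the atoms has kernel $\mathbb Rp$. For small $\varepsilon>0$, both $G\pm\varepsilon H$ are thus Gram matrices of centered admissible configurations with masses $p$. The objective $\sum_ip_iG_{ii}^{q/2}$ is strictly concave in the diagonal, so one of them has a smaller moment. This contradiction proves (5).

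Put $V=\mathbb ER^2$, $z_i=\|x_i\|^2-1>0$, and $c=3-V$. Substituting (5) into $\sum_jp_j\|x_i+x_j\|^2=\|x_i\|^2+V$ gives

$$(1-4p_i)z_i=c.\tag{6}$$

Suppose $c\le0$, so that every mass is at least $1/4$. If some atom has norm at least 3, it alone contributes at least one to $\mathbb E\varphi(R)$. Otherwise (3) gives $\mathbb E\varphi(R)\ge(V-1)/2\ge1$. In both cases (4) holds.

### 3.2 The diffuse family

It remains to treat $c>0$. Then all $p_i<1/4$, so $m\ge5$. Let $s_i=p_i/(1-4p_i)$, $S=\sum_is_i$, and $z=R^2-1$. From $2-c=\mathbb Ez=cS$ we obtain

$$c=\frac2{1+S},\qquad 8-z_i=cD_i,\qquad\text{where } D_i=3+4\sum_{j\ne i}s_j.$$

In particular $0<z<8$. For uniform masses, these quantities equal

$$c_*=\frac{m-4}{m-2},\qquad z_*=2-c_*,\qquad D_*=\frac{7m-16}{m-4}.$$

Convexity gives $S\ge m/(m-4)$, so $\lambda=c/c_*$ lies in $(0,1]$.

**Lemma 6** (Two reciprocal moments). *In this setting,*

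$$\mathbb E\frac\lambda z\le\frac1{z_*},\qquad \mathbb E\frac\lambda{8-z}\le\frac1{8-z_*}.$$

*Proof.* By (6), $\mathbb E[c/z]=1-4\sum_ip_i^2\le1-4/m=c_*/z_*$.

The second claim says that $\sum_ip_i/D_i\le1/D_*$. Set $\theta=4m/(7m-16)$. Cauchy–Schwarz, applied to $1=(1-\theta+\theta p_i)+\sum_{j\ne i}\theta p_j$, gives

$$\frac1{D_i}\le\frac{(1-\theta+\theta p_i)^2}3+\frac{\theta^2}4\sum_{j\ne i}p_j(1-4p_j),$$

with equality for uniform masses. Hence $\sum_ip_i/D_i\le\sum_if(p_i)$, where

$$f(p)=\frac{p(1-\theta+\theta p)^2}3+\frac{\theta^2p(1-p)(1-4p)}4.$$

This cubic minus its tangent at $1/m$ equals

$$\theta^2\left(p-\frac1m\right)^2\left(\frac{4p}3-\frac34\right),$$

which is nonpositive for $p\le1/4$. Thus $\sum_if(p_i)\le mf(1/m)=1/D_*$. □

For $t>0$, let $g_t(z)=z(8-z)/(z+t)$. Its reciprocal is

$$\frac1{g_t(z)}=\frac{t/8}z+\frac{1+t/8}{8-z}.$$

Jensen's inequality and Lemma 6 give

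$$\mathbb Eg_t(z)\ge\frac1{\mathbb E[1/g_t(z)]}\ge\lambda g_t(z_*).\tag{7}$$

Now use the representation

$$(1+z)^{q/2}=\frac{\sin(\pi q/2)}\pi\int_0^\infty\frac{1+z}{1+z+s}\,s^{q/2-1}\,ds.$$

With $t=1+s$, the fraction in the integrand exceeds its chord on $[0,8]$ by $sg_t(z)/(t(t+8))$. Therefore

$$g(z)=(1+z)^{q/2}-1-\frac{3^q-1}8z$$

is a positive mixture of the $g_t$, and (7) gives $\mathbb Eg(z)\ge\lambda g(z_*)$. Since $\mathbb Ez=2(1-\lambda)+\lambda z_*$, we conclude that

$$\mathbb ER^q\ge(1-\lambda)\frac{3+3^q}4+\lambda(1+z_*)^{q/2}.$$

As $1+z_*=2(m-1)/(m-2)$, Theorem 5 follows. □

## 4 The Two-Layer Certificate

For Theorem 2, we split the distribution into an inner and an outer layer and test selections with at most one outer point. This reduces the upper bound to a scalar inequality.

**Lemma 7** (Two-layer certificate). *Let $n\ge2$ and $1\le q\le2$. Suppose $h\in(1,A)$ satisfies $k(h)\ge2$ and*

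$$(1-k(R)\zeta)_+\min\left\{tR,\ \psi(R)+N\zeta-\frac{1+t^2}2\right\}\le\varphi(R)-1\tag{8}$$

*for all $h\le R\le A$, $0\le t\le1$, and $\zeta\ge0$. Then every admissible $X$ has $\mathbb E\varphi(R)\ge1$.*

*Proof.* By (3), inequality (8) also holds for $R\ge A$. Taking $\zeta$ large shows that $\varphi\ge1$ on $[h,\infty)$. We may therefore assume $\Pr(R\le h)>0$.

Start with the inner layer $\{R\le h\}$. If its conditional mean has norm greater than one, add mass to it continuously in order of increasing norm, splitting an atom if necessary. The conditional mean would end at zero, so we can stop when its norm is one.

We obtain a threshold $H\ge h$ with $R\le H$ on the inner layer and $R\ge H$ on the outer layer. Write $\mathbb E_0$ for conditional expectation on the inner layer, and put $u=\mathbb E_0X$, $t=\|u\|$, and $b=\mathbb E_0R^2$. Then $t\le1$, and either $H=h$ or $t=1$.

Drawing $n$ independent inner points gives $n^2\le nb+nNt^2$. Hence

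$$b=n-Nt^2+2N\zeta\qquad\text{for some }\zeta\ge0.\tag{9}$$

Let $\nu=(1-k(H)\zeta)_+$. Since $\mathbb E\langle X,u\rangle=0$, it suffices to show that $\varphi(R)+\nu\langle X,u\rangle$ has conditional mean at least one on each layer.

On the inner layer,

$$\mathbb E_0\varphi(R)\ge k(H)\,\mathbb E_0\psi(R)=k(H)\left(\frac{1-t^2}2+\zeta\right)\ge1-t^2+k(H)\zeta.$$

Adding $\nu t^2$ gives at least one.

For an outer atom $x$ of norm $R$, select $x$ together with $N$ independent inner points. This gives

$$n^2\le R^2+2N\langle x,u\rangle+Nb+N(N-1)t^2.$$

By (9) and Cauchy–Schwarz, $-\langle x,u\rangle$ is at most the minimum in (8). Moreover, $\nu\le(1-k(R)\zeta)_+$. If $\langle x,u\rangle<0$, then (8) gives $\varphi(R)+\nu\langle x,u\rangle\ge1$. Otherwise this follows from $\varphi(R)\ge1$. □

We now verify (8), omitting the argument $R$ from $k,\varphi,\psi$. Bound $tR$ by $R(1+t^2)/2$, and average the two entries of the minimum with weights $1/(R+1)$ and $R/(R+1)$. The minimum is then at most $R(\psi+N\zeta)/(R+1)$. Also,

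$$(1-k\zeta)_+(\psi+N\zeta)\le\psi+\frac{(N-\varphi)_+^2}{4kN}.$$

After multiplication by $2N$, a sufficient condition for (8) is

$$(k-1)(R^2-1)-(A-R)\ge\frac{R\,(N-\varphi)_+^2}{2k(R+1)}.\tag{10}$$

### 4.1 The first moment

Let $q=1$ and $n\ge3$. Then $k=2n/(R+1)$ and $\varphi=n(R-1)/N$. Take $h=N$. The left side of (10) is $(A-R)(R-2)\ge0$, and the right side vanishes for $R\ge N+1/n$.

On the remaining interval $[N,N+1/n]$, we have $N-\varphi\le1/N$. For $n\ge4$, the left side is at least one there, so (10) holds.

For $n=3$, we check (8) directly on $[2,7/3]$. There $k\ge9/5$ and $3/2\le\varphi\le2$. The left side of (8) is at most

$$(1-k\zeta)_+\left(\psi-\tfrac12+2\zeta\right)\le\frac{(2+\varphi-k/2)^2}{8k}\le\frac{(\varphi+1.1)^2}{14.4}\le\varphi-1.$$

The last inequality holds at $\varphi=3/2$ and $\varphi=2$, and hence between them by convexity.

### 4.2 Exponents up to three halves

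Let $n\ge20$. For $1<R\le A$, the ratio $\int_1^Rs^{q-1}ds\big/\int_1^As^{q-1}ds$ is nonincreasing in $q$, and hence so is $k$. Since $\varphi=k\psi$, increasing $k$ preserves both (10) and the condition $k(h)\ge2$. It is enough to treat $q=3/2$.

In that case $k=\omega(A)/\omega(R)$, where

$$\omega(R)=\frac{R^2-1}{R^{3/2}-1}=\sqrt R+\frac1{R+\sqrt R+1}.$$

For $R\ge9$,

$$R\le\omega(R)^2\le R+\tfrac12,\qquad (\omega^2)'(R)\ge1-\frac{2\sqrt R+1}{(R+\sqrt R+1)^2}\ge\frac{162}{169}.$$

Since $k(9)\ge13\sqrt{39}/40>2$, there is $h\in(9,A)$ with $k(h)=2$. Fix $R\in[h,A]$, so that $1\le k\le2$, and put $\rho=R+1/2$. The derivative bound gives

$$A-R\le\tfrac{169}{162}(k^2-1)\rho\le3.2\,(k-1)\rho.\tag{11}$$

Next, $2N+1\le k^2\rho$ implies $2N\le k^2(R+1/4)$. It follows that

$$\varphi\ge\frac{R^2-1}{k(R+1/4)}\ge\frac{\rho-1}k,$$

and therefore

$$N-\varphi\le\left(\frac{k^2}2-\frac1k\right)\rho+\frac{8-k^3}{8k}\le\frac32(k-1)\rho.\tag{12}$$

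For the last step, the difference between the two sides is

$$\frac{(1-(k-1)^3)\rho}{2k}-\frac{8-k^3}{8k}\ge\frac{(2-k)(\rho-3)}{2k}\ge0.$$

By (12) and $(k-1)/k\le1/2$, the right side of (10) is at most $\frac9{16}(k-1)\rho R$. In view of (11), it remains to check that

$$R^2-1-\left(R+\tfrac12\right)\left(3.2+\tfrac9{16}R\right)\ge0.$$

This quadratic is positive at $R=9$ and increasing afterwards. The upper bound in Theorem 2 is proved.

## 5 The Stratified Certificate

Lowering $q$ changes $\|X\|_q$ only when the norms of the atoms vary. The same variation lets the teacher improve on independent sampling. Near $q=2$, entropy measures both effects.

**Theorem 8** (Entropy refinement of Maurey's inequality). *Let $n\ge2$, $V=\mathbb ER^2>0$, and $Z=R^2/V$. If $Z\le B$, then*

$$\delta_n(X)^2\le nV\left(1-\frac{\mathbb E[Z\log Z]}{\kappa\sqrt n+\log n+3\log B+5}\right).$$

### 5.1 Tilting the strata

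Stratified sampling reduces variance. The first lemma uses that reduction to offset the bias from favoring some strata.

**Lemma 9** (Tilted stratification). *Suppose the law of $X$ is $\frac1n\sum_{j=1}^nP_j$, where $P_j$ is a probability law with second moment $V_j$. If $\eta\in\mathbb R^n$ satisfies $\sum_j\eta_j=0$ and $\|\eta\|_2+\max_j\eta_j\le1$, then*

$$\delta_n(X)^2\le\sum_j(1-\eta_j)V_j.$$

*Proof.* By continuity, assume $\eta\ne0$. Let $J=\{j:\eta_j>0\}$. Let $Q$ be the mixture of the $P_j$, $j\notin J$, with weights proportional to $|\eta_j|$. Draw independent points $X_j$, using $P_j$ for $j\notin J$ and $(1-\eta_j)P_j+\eta_jQ$ for $j\in J$. These laws sum to $\sum_j(1-\eta_j)P_j$. With $u_j=\mathbb EX_j$,

$$\mathbb E\Big\|\sum_jX_j\Big\|^2=\sum_j(1-\eta_j)V_j-\sum_j\|u_j\|^2+\Big\|\sum_ju_j\Big\|^2.\tag{13}$$

Let $m_j$ and $w$ be the means of $P_j$ and $Q$. Since $\sum_jm_j=0$,

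$$\sum_ju_j=\sum_{j\in J}\eta_j(w-m_j)=\sum_{j\in J}\frac{\eta_j}{1-\eta_j}(w-u_j).$$

Expand $w$ in terms of the $u_j=m_j$, $j\notin J$. This writes the right side as $\sum_jv_ju_j$ with $|v_j|\le|\eta_j|/(1-\max_i\eta_i)$. Thus $\|v\|_2\le1$. By Cauchy–Schwarz, the last two terms in (13) have nonpositive sum. □

The constant $\kappa$ enters through the choice of tilt.

**Lemma 10** (Truncated logarithm). *If $Z_1,\dots,Z_n\ge0$ have average one, there is $\ell\in\mathbb R^n$ with*

$$\sum_j\ell_j=0,\qquad \log Z_j\le\ell_j\le\log n,\qquad \|\ell\|_2\le\kappa\sqrt n.$$

*Proof.* If all $Z_j=1$, take $\ell=0$. Otherwise $\sum_j\log Z_j<0<\sum_j(\log Z_j)_+$. Hence the numbers $\ell_j=\max\{\log Z_j,-c\}$ sum to zero for some $c>0$.

Put $s=\|\ell\|_2/\sqrt n$, $y=s/c$, and $W_j=1+\ell_j/c$. The $W_j$ are nonnegative, with average one and mean square $1+y^2$. Also, $\ell_j=\log Z_j$ whenever $W_j>0$. Summing over these indices and applying the inequalities of Gibbs and Jensen,

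$$sy=\frac1n\sum W_j\ell_j=\frac1n\sum W_j\log Z_j\le\frac1n\sum W_j\log W_j\le\log(1+y^2).$$

Therefore $s\le\kappa$. □

*Proof of Theorem 8.* Sort the atoms by norm and cut the distribution into $n$ consecutive strata of mass $1/n$, splitting atoms as needed. Let $\mathbb E_j$ denote conditional expectation on stratum $j$. Put $Z_j=\mathbb E_jZ$ and $f(z)=z\log z$.

For $j<n$, we have $Z\le Z_{j+1}$ on stratum $j$, so

$$\mathbb E_jf(Z)-f(Z_j)\le Z_j\log(Z_{j+1}/Z_j)\le Z_{j+1}-Z_j,$$

where the middle term is read as zero if $Z_j=0$. On the last stratum, $Z_{n-1}\le Z\le B$, and $f'\le1+\log B$ on this range. Moreover $f(Z_n)\ge f(Z_{n-1})$, because $Z_n\ge1$. Thus

$$\mathbb E_nf(Z)-f(Z_n)\le(1+\log B)(Z_n-Z_{n-1}).$$

Set $\gamma=2+\log B$ and take $\ell$ from Lemma 10. Summation gives

$$n\,\mathbb Ef(Z)\le\sum_j\ell_jZ_j+\gamma(Z_n-Z_1).$$

Let $K=\kappa\sqrt n+\log n+3\log B+5$ and $\eta=(\ell+\gamma(e_n-e_1))/K$. Then

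$$\|\eta\|_2+\max_j\eta_j\le\frac{\kappa\sqrt n+\log n+(1+\sqrt2)\gamma}K\le1.$$

Lemma 9, with $V_j=VZ_j$, completes the proof. □

### 5.2 Removing remote atoms

Assume (2). By monotonicity, we may take $q\le2$, and (2) forces $q>3/2$. Suppose that $\delta_n(X)\le\sqrt n\|X\|_q$ fails. Choose a counterexample with the fewest atoms, scaled so that $\|X\|_q=1$.

Delete an atom of mass $p$ and norm $r\ge1$, and let $Y$ have the resulting conditional law. Then

$$\|\mathbb EY\|=\frac{pr}{1-p},\qquad \|Y\|_q=\left(\frac{1-pr^q}{1-p}\right)^{1/q}\le1-\frac{p(r^q-1)}{q(1-p)}.$$

The desired inequality holds for $Y-\mathbb EY$ by minimality. Hence

$$1<\frac{\delta_n(X)}{\sqrt n}\le\|Y\|_q+(1+\sqrt n)\|\mathbb EY\|.$$

This forces

$$\tfrac23(r^{3/2}-1)\le\frac{r^q-1}q<(1+\sqrt n)r,$$

and so $r\le16n$. Since $V\ge1$, Theorem 8 applies with $B=256n^2$. Its denominator is then at most the denominator in (2).

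Put $\varepsilon=2/q-1$. Jensen's inequality under the probability density $Z$ gives $\mathbb EZ^{q/2}\ge\exp((q/2-1)\mathbb E[Z\log Z])$. Since $\mathbb E[Z\log Z]\ge0$,

$$\frac{\delta_n(X)^2}n\le V\big(1-\varepsilon\,\mathbb E[Z\log Z]\big)\le Ve^{-\varepsilon\mathbb E[Z\log Z]}\le\|X\|_q^2.$$

This contradiction proves the upper bounds in Theorem 3.

## 6 Sharpness and Obstructions

**A rare point.** For $a\ge2n-1$, put mass $a/(1+a)$ at $1$ and mass $1/(1+a)$ at $-a$. Then

$$\delta_n=n,\qquad \mathbb ER^q=\frac{a+a^q}{1+a}.$$

The choice $a=2n-1$ gives $C_q(d,n)\ge r_q(n)$. For $q<1$, letting $a\to\infty$ gives $C_q(d,n)\ge1$. The reverse inequality follows by repeating a point nearest to the mean.

**A regular simplex.** Let $v_0,\dots,v_d$ be the unit vertices of a centered regular simplex. Every sum of $j$ of them, with repetitions allowed, has squared norm at least

$$j-\frac{j(j-1)}d.\tag{14}$$

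Uniform masses give $C_q(d,2)^2\ge(d-1)/(2d)$ and $C_q(\infty,n)\ge n^{-1/2}$. This completes Theorem 1 and the exact values in Theorems 2 and 3.

**A heavy atom facing a simplex.** Neither example above detects the threshold in Theorem 3. The simplex never exceeds $n^{-1/2}$, and $nr_q(n)^2\to1/2$ when $0\le2-q=o(1/\log n)$.

Fix $p\in(0,1)$ and $\beta>0$, and let $e$ be a unit vector orthogonal to the $v_i$. Put mass $1-p$ at $pe$, and spread mass $p$ uniformly over the points

$$-(1-p)e+\sqrt\beta\,v_i.$$

This distribution is centered. A sum with $j$ simplex points has $e$-coordinate $np-j$. Letting $d\to\infty$ in (14) gives

$$C_q(\infty,n)^2\ge\frac{\min_{j\in\{0,\dots,n\}}\{(np-j)^2+\beta j\}}{n^2\left[(1-p)p^q+p\big(\beta+(1-p)^2\big)^{q/2}\right]^{2/q}}.\tag{15}$$

First take $p=6/n$ and $\beta=5$. The numerator is at least 24, because $(6-j)^2+5j=24+(j-3)(j-4)$. For fixed $q>1$, the bracket is asymptotic to $6^{1+q/2}/n$, while $r_q(n)\sim(2n)^{1/q-1}$. Therefore

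$$\liminf_{n\to\infty}\frac{C_q(\infty,n)}{r_q(n)}\ge\frac4{12^{1/q}}.$$

This exceeds one for $q>\log_412$, which finishes Theorem 2.

Finally, let $y$ attain the maximum defining $\kappa$, and choose

$$p=\frac1{1+y^2},\qquad \beta=2\sqrt{np(1-p)}.$$

Minimizing over real $j$ shows that the numerator of (15) is at least

$$np\beta-\frac{\beta^2}4=np\beta\left(1-\frac y{2\sqrt n}\right).$$

Let $\varepsilon=2/q-1\in[0,2/\sqrt n]$. The bracket in (15) equals $\|X\|_q^q$, and uniformly in this range,

$$\begin{aligned}\log\|X\|_q^2&\le(1+\varepsilon)\log p+\log\beta+\frac{(1-p)^2}\beta+\frac2q(1-p)p^{q-1}\beta^{-q/2}\\&=\log(p\beta)-\varepsilon\log(1+y^2)+\frac{1-p}\beta+O\!\left(\frac{\log n}n\right).\end{aligned}$$

Since $(1-p)/\beta=y/(2\sqrt n)$ and $\log(1+y^2)=\kappa y$, we get

$$\log\big(nC_q(\infty,n)^2\big)\ge y\left(\kappa\varepsilon-\frac1{\sqrt n}\right)-O\!\left(\frac{\log n}n\right).$$

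For a sufficiently large constant $L$ and all large $n$, this is positive at $\varepsilon=1/(\kappa\sqrt n)+L\log n/n$. Together with (2) and monotonicity in $q$, it yields

$$\frac2{q_n}-1=\frac1{\kappa\sqrt n}+O\!\left(\frac{\log n}n\right).$$

Theorem 3 follows.

## 7 Consequences

Theorems 1 and 2, with the immediate case $n=1$, determine the whole first-moment table:

$$C_1(d,n)=\begin{cases}\sqrt{(d-1)/(2d)},&n=2\text{ and }d\ge10,\\ n/(2n-1),&\text{otherwise.}\end{cases}$$

Two is thus the only budget at which this constant depends on the dimension.

The excess squared loss of a selected average is its squared distance from $\mu_D$. Every dataset in $\mathbb R^d$ therefore contains a pair with excess loss at most

$$\max\left\{\frac49,\frac{d-1}{2d}\right\}M_1(D)^2.$$

For $d\ge9$, this multiplies the guarantee from (1) by $M_1(D)^2/M_2(D)^2$. That factor is less than one unless all points are equidistant from the mean, and it can be arbitrarily small.

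## 8 Relation to Variance and Moment Inequalities

The closest work is Dewasurendra (2026), which proves the case $q=2$ of Theorems 1 and 5 with the first two examples of Section 6. Our treatment of an atom of norm one adapts its star coupling. The configurations in Section 3.2 are its least favorable simplices, and the bound on $S$ is taken from there. Its certificates are linear in the squared norms, so they do not control a lower moment. The additional steps here are the rigidity statement (5) and Lemma 6. Varying the Gram matrix of an extremal configuration is also the strategy of Tinarrage (2026), who solves the radius-normalized problem.

The variance form of Lemma 4 and the rare-point example appear in Hanneke et al. (2025a). For later work on $q=2$ by Huang, Qin, Mishra and Dewasurendra, we rely on the account in Borodow (2026). In that setting, the one-dimensional constant holds for $d\le3$ and fails for $d\ge5$ when $n$ is large. Datasets with one heavy atom and many rare ones already occur in that literature, so we do not claim the general shape of our third example as new. Its role here is to locate the critical moment.

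Maurey's argument is recorded by Pisier (1981). Below the second moment, independent sampling is governed by the inequality of von Bahr and Esseen (1965), whose sharp martingale form in Hilbert space is due to Pinelis (2022). It gives $C_q(\infty,n)=O(n^{1/q-1})$ for $1\le q\le2$. This is the correct order for fixed $q$, but it determines neither the constants above nor $q_n$.

## 9 Discussion

For pairs in dimension at least nine, the sharp variance bound needs only a first moment, and no smaller exponent suffices. For large budgets, the dimension-free bound needs all but $(2/\kappa+o(1))/\sqrt n$ of the exponent two.

We have not determined $C_q(\infty,n)$ for all parameters. The restrictions $q\le3/2$ and $n\ge20$ in Theorem 2 come from our estimates and are not claimed to be optimal. For large budgets, the rare point stops being extremal at some exponent between $3/2$ and $\log_412$. It remains open whether the supremum of (15) over $p$ and $\beta$ is exact for every $n$ and every $1\le q\le2$.
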